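# Optimal Estimation of High-Dimensional Markov-Switching VAR Models with a Regularized EM Algorithm at Any Fixed Signal Strength

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse Markov-switching vector autoregressions are usually fitted with a regularized EM algorithm. The existing guarantee for this algorithm assumes a strongly contractive population update and several entropy and deviation bounds, and its rate is not optimal. We show that these assumptions can be replaced by stability, positive transition probabilities and an arbitrary fixed separation of the regimes. With $K$ regimes, dimension $d$, sample size $T$ and $k$ nonzero coefficients, the algorithm converges locally, at a geometric rate, to squared error of order $k\log(eKd^2/k)/T$. This rate is minimax optimal, and it is attained as soon as it falls below a constant. The penalty is fixed across iterations and the sample is not split. We also construct a polynomial-time initialization. It makes the guarantee global when $k<d$ and $T$ exceeds a polynomial in $k$ and $\log d$.

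**Keywords:** High-Dimensional Time Series; EM Algorithm; Minimax Rate; Initialization.

## 1 Introduction

Many multivariate time series alternate between a few dynamic regimes that are not observed. Examples include economic indicators over the business cycle and brain signals before and during a seizure. Markov-switching vector autoregressive (VAR) models describe such data by letting a hidden Markov chain select the autoregressive matrix and the noise level (Hamilton, 1989). When there are many series, the matrices are taken to be sparse and are estimated by an EM algorithm with a lasso penalty.

Finite-sample theory for EM largely follows Balakrishnan et al. (2017), who compare the sample update with a contractive population update. Yi and Caramanis (2015) extended this approach to regularized EM, and Yang et al. (2017) to hidden Markov models. Contraction is typically verified at a large signal-to-noise ratio. For two sparse regressions with independent data and known variance, Wang et al. (2023) avoid sample splitting under such a condition, at the cost of a logarithmic factor. Kunstner et al. (2021) instead view EM as a descent method, and derive linear rates in exponential families from relative strong convexity.

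For Markov-switching VARs, Maung (2021) and Chavez-Martinez et al. (2023) study penalized likelihood estimators, but do not bound the error of the EM iterates. The closest work to ours is Li, Safikhani and Shojaie (2022), hereafter LSS. They proposed the algorithm studied here and proved, to our knowledge, the only error bound for its iterates. The table compares their Theorem 3.5 and Proposition 3.6 with our main theorem.

| | LSS | Theorem 3.5 below |
|---|---|---|
| Statistical error | $k\sqrt{(\log T)^5\log(Kd)/T}$ | $\sqrt{k\log(eKd^2/k)/T}$ |
| Sample size used in the proof | $T\gtrsim(k\log d)^5$ | $T\gtrsim k\log(eKd^2/k)$ |
| Signal strength | population contraction factor below $1/24$ | any fixed separation |
| Entropy, deviation and mixing bounds | assumed | not assumed |
| Penalty | varies, and depends on the initial error | fixed |

Both results are local, and LSS leave the construction of initial estimates open. Our Theorem 3.7 supplies one in polynomial time, under a larger sample size.

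Our proof does not use the population update. We show that the observed log-likelihood has curvature along rays from the true parameter, using only its values at four points of each ray. The main ingredients are a dimension-free Hellinger bound and an exponential bound on a third difference of the log-likelihood.

Several tools come from earlier work. Random rounding with a weighted union bound is due to Barron et al. (2008), building on Maurey's sampling argument; see also Chatterjee and Barron (2014). The descent argument follows Nesterov (2013) and Agarwal et al. (2012). Forgetting of the conditional regime chain is classical (Douc et al., 2004). Our inequality for Gaussian mixtures adapts the compactness method of Chen (1995) and Ho and Nguyen (2016) to growing dimension.

Section 2 describes the model and the algorithms, Section 3 states the results, and Section 4 discusses their limits. The proofs are outlined in Appendix A and given in Appendices B to E.

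**Notation.** We write $\|\cdot\|_q$ for the $L_q$-norm of a vector or function. For a matrix, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, while $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. We put $Y_a^b=(Y_a,\dots,Y_b)$. Constants are positive and depend only on $K$ and the quantities $\tilde c,\underline v,\bar v,p_0,\delta$ in Assumptions 1–3. The constants $c,C$ may change between lines.

## 2 EM Algorithm for Markov-Switching VAR Models

### 2.1 The model

Let $\{Z_t\}$ be a stationary Markov chain on $\{1,\dots,K\}$, $K\ge2$, with transition probabilities $p_{ij}$. Let $\epsilon_t$ be i.i.d. $N(0,\mathrm{Id}_d)$ and independent of the chain. We observe $Y_0^T$ from the stationary solution of

$$Y_t=A_{Z_t}X_t+\sqrt{v_{Z_t}}\,\epsilon_t,\qquad X_t:=Y_{t-1}.$$

In the notation of LSS, $A_j=B_j^\top$ and $v_j=\sigma_j^2$. Let $\beta$ collect the entries of $A_1,\dots,A_K$, and let $\theta=(\beta,p,v)$. The true value is $\theta^*$. The support $S$ of $\beta^*$ satisfies $|S|\le k$, where $1\le k\le Kd^2$.

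A difference of two parameters is written $\Delta=(\Delta_\beta,\Delta_p,\Delta_v)$, and $\Delta_j$ is its matrix block for regime $j$. We use the norm

$$\|\Delta\|^2=\|\Delta_\beta\|_2^2+\|\Delta_p\|_2^2+d\,\|\Delta_v\|_2^2 .$$

The factor $d$ appears because all $d$ coordinates carry information about a variance. We write $\operatorname{dist}(\theta,\theta^*)$ for the minimum of $\|\theta-\theta^*\|$ over relabelings of the regimes.

### 2.2 The regularized EM algorithm

Let $\varphi_{t,j}(\theta)$ be the $N(A_jX_t,v_j\mathrm{Id}_d)$ density at $Y_t$. With the convention $z_0=1$, the working log-likelihood is

$$\ell(\theta)=\log\sum_{z_1,\dots,z_T}\prod_{t=1}^Tp_{z_{t-1}z_t}\,\varphi_{t,z_t}(\theta).$$

After normalization, the summands form a law on paths. Let $w_{t,ij}(\theta)$ be its probability of $\{z_{t-1}=i,z_t=j\}$. The approximate E-step of LSS uses a window of half-width $s$:

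$$m_{t,ij}(\theta)=P_\theta(Z_{t-1}=i,Z_t=j\mid Z_a=1,Y_a^b),\qquad a=\max(t-s,0),\quad b=\min(t+s,T).$$

Taking $s\ge T$ gives the exact E-step $m=w$. Put $m_{t,j}=\sum_im_{t,ij}$.

**Algorithm 1** (LSS, with a fixed penalty $\lambda$). Evaluate the weights at $\theta^{(q-1)}$, and set

$$A_j^{(q)}\in\arg\min_A\Big\{\frac1T\sum_tm_{t,j}\|Y_t-AX_t\|_2^2+\lambda\|A\|_1\Big\},$$

$$p^{(q)}_{ij}=\frac{\sum_tm_{t,ij}}{\sum_t\sum_lm_{t,il}},\qquad v^{(q)}_j=\frac{\sum_tm_{t,j}\|Y_t-A_j^{(q)}X_t\|_2^2}{d\sum_tm_{t,j}}.$$

### 2.3 An initialization algorithm

The noiseless points $(X_t,A^*_{Z_t}X_t)$ lie on $K$ subspaces, so certain polynomials of degree $K$ vanish on all of them. This idea is due to Vidal et al. (2003), and Hojjatinia et al. (2019) combine it with noise-corrected moments. We add a constraint modeled on the Dantzig selector (Candès and Tao, 2007).

We must also correct for variances that depend on the regime. If $k<d$, some row $i_0$ vanishes in every $A_j^*$. The coordinate $Y_{t,i_0}$ is then pure noise with the current variance, and we use it for the correction.

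**Algorithm 2.** For suitable constants $C_1,C_2,C_3$, let

$$\rho=C_1T^{-1/2}\log^{K+1/2}(dT),\qquad \eta=C_3\sqrt k\,\rho^{1/(2K)}.$$

A *grid matrix* has entries in $\sqrt\rho\,\mathbb Z\cap[-1,1]$. Perform Steps 1–3 for every $i_0\in\{1,\dots,d\}$, with row sets that exclude $i_0$.

1. *Moments.* Let $\mathbf m(x,y)$ list the monomials of degree $K$ in $(x,y)\in\mathbb R^{2d}$ that do not involve $y_{i_0}$. In each entry of $\mathbf m\mathbf m^\top$, replace $y_i^n$ by $v^{n/2}\mathrm{He}_n(y_i/\sqrt v)$, where $\mathrm{He}_n$ is the probabilists' Hermite polynomial. Expand, and replace $v^l$ by $y_{i_0}^{2l}/(2l-1)!!$. Let $\hat G$ be the average of the result over $(x,y)=(X_t,Y_t)$, $2\le t\le T$. Identifying a polynomial with its coefficient vector, put
$$\mathcal Q=\{g:\|g\|_1\le1,\ \|\hat Gg\|_\infty\le\rho\}.$$
2. *Test.* Let $M$ be a grid matrix with rows $I$ and columns $J$, where $|I|,|J|\le K$. Accept $M$ if, for every $g\in\mathcal Q$ that involves $y$ only through $y_I$, all coefficients of $x_J\mapsto g((x_J,0),Mx_J)$ are at most $C_2\sqrt\rho$ in absolute value.
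3. *Assembly.* For every grid matrix $M_0$ on $I_0\times J_0$ with $|I_0|,|J_0|\le K-1$, build a $d\times d$ candidate as follows. Its $(i,l)$ entry is copied from any accepted extension of $M_0$ to $(I_0\cup\{i\})\times(J_0\cup\{l\})$, and is zero if there is none or if $i=i_0$. Entries of size at most $3\eta$ are then set to zero.
4. *Selection.* Consider all $K$-tuples of candidates with at most $k$ nonzero entries in total. Combine them with all variances from a $(dT)^{-1/2}$-net of $[\underline v,\bar v]$, and all transition matrices from a $T^{-1/2}$-net of those with entries at least $p_0$. Return the combination $\theta^{(0)}$ that maximizes $\ell$.

Each test consists of a bounded number of linear programs of size $d^{O(K)}$. There are polynomially many tests and candidates, so the running time is polynomial in $d$ and $T$ for fixed $K$.

## 3 Theoretical Guarantees

### 3.1 Properties of the likelihood

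**Assumption 1 (Stability).** For all $j$, $\|A_j^*\|_2\le\tilde c$ and $\underline v\le v_j^*\le\bar v$, where $0<\tilde c<1$ and $\underline v>0$.

**Assumption 2 (Transition probabilities).** For all $i,j$, $p^*_{ij}\ge p_0>0$.

The norm bound is Assumption 1 of LSS. Our Assumption 2 takes the place of their Assumptions 3 and 4. Let $\Theta$ be the convex set of parameters with $v_j\in[\underline v/2,2\bar v]$ and $p_{ij}\ge p_0/2$.

**Lemma 3.1 (Approximation error).** For $\theta\in\Theta$ and $s\ge2$, we have $|m_{t,ij}(\theta)-w_{t,ij}(\theta)|\le2(1-p_0/2)^{s-1}$.

**Assumption 3 (Distinct regimes).** For some $\delta>0$ and all $j\ne l$,

$$\|A_j^*-A_l^*\|_F^2+d(v_j^*-v_l^*)^2\ge\delta^2 .$$

The constant $\delta$ may be arbitrarily small, and the actual separation may also diverge. Some condition of this kind is needed, because the transition matrix is not identified when two regimes coincide. Assumptions 1–3 are in force from now on.

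Let $P_0$ be the law under which $Y_0$ is stationary but the regime chain is restarted independently from state 1 at time 0. Under $P_0$, the conditional density of $Y_1^T$ given $Y_0$ is exactly $e^{\ell(\theta^*)}$. Only the law of $Z_1$ given $Y_0$ has changed, so $P\le P_0/p_0$ on events determined by the data. It therefore suffices to bound failure probabilities under $P_0$. Define

$$L(\theta)=\{\ell(\theta^*)-\ell(\theta)\}/T .$$

**Lemma 3.2 (Identifiability).** For $T\ge3$ and $\theta\in\Theta$,

$$E_0\,e^{-TL(\theta)/2}\le\exp\big[-cT\min\{1,\operatorname{dist}(\theta,\theta^*)^2\}\big].$$

The next lemma shows that $L$ is nearly quadratic along rays. Put $f_\Delta(x)=L(\theta^*+x\Delta)$, and for $h\in(0,1]$ let

$$\mathcal D_hf=f(1+h)-(1+2h)f(1)-f(-h).$$

This combination vanishes when $f(x)=x$ and when $f(x)=x^2$.

**Lemma 3.3 (Third difference).** There is a constant $r_1$ such that, for $\|\Delta\|\le r_1$ and $h\in(0,1]$,

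$$E_0\exp(cT|\mathcal D_hf_\Delta|)\le\exp(CT\|\Delta\|^3).$$

### 3.2 Statistical analysis of the EM algorithm

Fix any $\Lambda\ge\log(eKd^2/k)$, and set

$$\lambda_0=\sqrt{\Lambda/T},\qquad \gamma(\Delta)=\lambda_0\|\Delta_\beta\|_1+k\lambda_0^2,\qquad u_T=e^{-k\Lambda}+e^{-\sqrt{T\Lambda}}.$$

The exact EM surrogate is

$$U(\theta'\mid\theta)=\frac1T\sum_{t,i,j}w_{t,ij}(\theta)\log\frac{p_{ij}\varphi_{t,j}(\theta)}{p'_{ij}\varphi_{t,j}(\theta')}.$$

Jensen's inequality gives

$$L(\theta')\le L(\theta)+U(\theta'\mid\theta),\tag{1}$$

and the two sides have the same value and gradient at $\theta'=\theta$.

**Proposition 3.4 (Restricted curvature).** There is a constant $r_2$ with the following property. If $k\lambda_0^2\le c$, then with probability at least $1-Cu_T$, every $\theta=\theta^*+\Delta$ with $\|\Delta\|^2+\gamma(\Delta)\le r_2^2$ satisfies

$$\min\{L(\theta),f_\Delta'(1)\}\ge c\|\Delta\|^2-C\gamma(\Delta),\qquad L(\theta)\le C\{\|\Delta\|^2+\gamma(\Delta)\},\tag{2}$$

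$$U(\theta-\alpha\Delta\mid\theta)\le-\alpha f'_\Delta(1)+C\alpha^2\{\|\Delta\|^2+\gamma(\Delta)\}\qquad(0\le\alpha\le1).\tag{3}$$

This proposition replaces the contraction, restricted eigenvalue and deviation conditions of LSS. To state the main theorem, let

$$\mathcal E(\theta)=\|\theta-\theta^*\|^2+\lambda\|\beta-\beta^*\|_1 .$$

**Theorem 3.5 (Estimation error).** Under Assumptions 1–3, there are constants $C_0,C,c,r_0$ and $\tau<1$ for which the following holds. Suppose that

$$\lambda\ge C_0\sqrt{\Lambda/T},\qquad k\lambda^2\le c,\qquad s\ge\min\{T,C\log(dT)\}.$$

Then, with probability at least $1-Cu_T$, for every $\theta^{(0)}$ with $\mathcal E(\theta^{(0)})\le r_0^2$ and every $q\ge0$, Algorithm 1 satisfies

$$\mathcal E(\theta^{(q)})\le C\tau^q\,\mathcal E(\theta^{(0)})+Ck\lambda^2 .$$

In particular, with the smallest allowed $\Lambda$ and $\lambda$, all iterates with $q\ge C\log T$ satisfy

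$$\|\beta^{(q)}-\beta^*\|_2^2+\|p^{(q)}-p^*\|_2^2+d\|v^{(q)}-v^*\|_2^2\le C\,\frac{k\log(eKd^2/k)}T .$$

The choice $\Lambda=\log(eKd^2)$ requires no knowledge of $k$. The initial value may depend on the data, because one event covers all starting points.

The cone condition that LSS place on the initial value gives $\lambda\|\beta^{(0)}-\beta^*\|_1\le5\lambda\sqrt k\,\|\beta^{(0)}-\beta^*\|_2$, so it controls the second term of $\mathcal E$. Our neighborhood does not contain theirs, however. Its radius is a small constant, and it measures variances on the scale $d^{-1/2}$.

A standard argument shows that the rate is optimal.

**Proposition 3.6 (Lower bound).** Suppose $(K-1)\delta\le\sqrt d\,(\bar v-\underline v)$ and $T\ge k\log(eKd^2/k)$. Over parameters satisfying Assumptions 1–3 with $|S|\le k$,

$$\inf_{\hat\theta}\sup_{\theta^*}E\operatorname{dist}(\hat\theta,\theta^*)^2\ge c\,k\log(eKd^2/k)/T .$$

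Our last result removes the assumption on the starting point.

**Theorem 3.7 (Global guarantee).** Suppose the conditions of Theorem 3.5 hold, with $c$ decreased if necessary. Suppose also that $k<d$ and $T\ge Ck^{4K}\log^{2K+1}(dT)$. Start Algorithm 1 at the output of Algorithm 2. With probability at least $1-Cu_T-C/(dT)$,

$$\operatorname{dist}(\theta^{(q)},\theta^*)^2\le Ck\lambda^2\qquad\text{for all }q\ge C\log T .$$

## 4 Discussion

We have shown that regularized EM, with either an exact or a windowed E-step, attains the minimax rate for sparse Markov-switching VARs at every fixed separation. A weak signal changes the constants but not the rate. Numerical studies of the algorithm can be found in LSS.

Our constants are not explicit, because Lemma E.3 uses compactness. The results therefore do not cover $\delta\to0$, $p_0\to0$ or growing $K$.

Algorithm 2 shows that initialization is possible in polynomial time, but it is not a practical procedure, and we do not expect the exponent $4K$ to be sharp. Some gap between the local and global sample sizes may be unavoidable. For sparse mixtures of regressions, there is evidence that efficient methods need a sample size quadratic in the sparsity (Fan et al., 2018; Brennan and Bresler, 2020).

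# Appendix

## A Proof outlines

By (1), the function $f=f_\Delta$ lies below a parabola tangent at $1$. Ignoring small terms, this gives $hf'(1)\ge f(1+h)-f(1)-Ch^2\|\Delta\|^2$. By Lemma 3.3, the difference $f(1+h)-f(1)$ is close to $2hf(1)+f(-h)$. Lemma 3.2 gives $f(1)\ge c\|\Delta\|^2$, and $f(-h)$ is nearly nonnegative. A small constant $h$ therefore yields $f'(1)\ge c\|\Delta\|^2$.

These bounds hold on a grid by a union bound. Unbiased rounding extends them to all $\Delta$ at a cost of order $\gamma(\Delta)$. Theorem 3.5 follows by comparing the M-step with a short move towards $\theta^*$. For Theorem 3.7, we show that one candidate is close to $\theta^*$ and that all distant candidates have lower likelihood.

## B Proof of lemmas in Section 3

### Proof of Lemma 3.1

Both $m_{t,ij}$ and $w_{t,ij}$ are averages over $(a,b)$ of the same probability of $\{z_{t-1}=i,z_t=j\}$ given $z_{t-s}=a$ and $z_{t+s}=b$. Apply the forgetting bound in the proof of Lemma E.1, with $\phi=1-p_0/2$. Changing $a$ changes this probability by at most $\phi^{s-1}$. Reading the path backwards, changing $b$ changes it by at most $\phi^s$. At an end where the window is clipped, the two laws have the same boundary condition, and no conditioning is needed there. ∎

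### Proof of Lemma 3.2

**Step I: good points.** For a permutation $\varsigma$ and $x\in\mathbb R^d$, let

$$D_\varsigma(x)^2=\sum_j\big\{\|(A_{\varsigma(j)}-A_j^*)x\|_2^2+d(v_{\varsigma(j)}-v_j^*)^2\big\}.$$

Define $D_\varsigma$ in the same way, with $\|A_{\varsigma(j)}-A_j^*\|_F^2$ as the first term. Relabel $\theta$, together with its starting state, so that the identity minimizes $D_\varsigma$. Assumption 3 and the triangle inequality give $D_\varsigma\ge\delta/2$ for $\varsigma\neq\mathrm{id}$.

Suppose $X\sim N(\mu,v\,\mathrm{Id}_d)$ with $v\ge\underline v$, and let $M$ have singular values $\sigma_i$ with $\sum\sigma_i^2=1$. Then

$$P(\|MX\|_2\le b)\le e\,Ee^{-\|MX\|_2^2/b^2}\le e\prod_i(1+2v\sigma_i^2/b^2)^{-1/2}\le Cb .$$

For $b\in(0,1]$, call $x$ *$b$-good* if $D_\varsigma(x)\ge bD_\varsigma$ for all $\varsigma$ and the points $(A_j^*x,\sqrt d\,v_j^*)$ are $b\delta$-separated. Every such Gaussian law gives probability at most $Cb$ to the points that are not $b$-good.

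Fix a past $Y_0^{t-1}$ ending in $x$. The conditional densities of $Y_t$ under $\theta$ and $\theta^*$ are Gaussian mixtures $g=\sum\pi_j\varphi_j$ and $g^*=\sum\pi_j^*\varphi_j^*$, with $\pi_j^*\ge p_0$. If $x$ is $b$-good, then $D_\varsigma(x)\ge b\delta/2$ for $\varsigma\ne\mathrm{id}$. Lemma E.3(a) therefore gives

$$\|g-g^*\|_1\ge c_b\min\{1,D_{\mathrm{id}}(x)+\|\pi-\pi^*\|_1\}.\tag{4}$$

**Step II: two observations.** Choose a constant $b_1$ such that $b_1$-good points have probability at least $1/2$, and let $x$ be $b_1$-good. Let $V$ be the $L_1$ distance between the two conditional densities of $(Y_t,Y_{t+1})$. Marginalization and the triangle inequality give

$$\|g-g^*\|_1\le V,\qquad\int g^*(y)\,\|g(\cdot\mid y)-g^*(\cdot\mid y)\|_1\,dy\le2V,\tag{5}$$

where $g(\cdot\mid y)$ and $g^*(\cdot\mid y)$ are the densities of $Y_{t+1}$ given also $Y_t=y$. By (4) and (17),

$$V\ge c\min(1,D_{\mathrm{id}}),\qquad\sum_i\|\pi_i\varphi_i-\pi_i^*\varphi_i^*\|_1\le CV .$$

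The next mixture weights are $\pi_j^+(y)=\sum_i\pi_i\varphi_i(y)p_{ij}/g(y)$, and similarly $\pi_j^{*+}(y)$. They satisfy

$$\sum_i\pi_i^*\varphi_i^*(p_{ij}-p^*_{ij})=g^*(\pi_j^+-\pi_j^{*+})+(g-g^*)\pi_j^+-\sum_i(\pi_i\varphi_i-\pi_i^*\varphi_i^*)p_{ij}.$$

Integrate the absolute value over the $b_2$-good points $y$. By (4) at time $t+1$, together with (5), the right side contributes at most $C_{b_2}V$. By Lemma E.3(b), the left side contributes at least $(c-Cb_2)\sum_i|p_{ij}-p_{ij}^*|$, where $c,C$ do not depend on $b_2$. A small constant $b_2$ gives $V\ge c\|p-p^*\|_2$. Hence $V\ge c\min\{1,\operatorname{dist}(\theta,\theta^*)\}$.

**Step III: blocks.** Given any $Y_0^{t-2}$, the point $Y_{t-1}$ is $b_1$-good with $P_0$-probability at least $1/2$. By the argument for (5), the conditional densities of $Y_{t-1}^{t+1}$ are then at $L_1$ distance at least $c\min(1,\operatorname{dist})$. Densities at distance $V$ have Hellinger affinity at most $1-V^2/8$. Taking conditional expectations successively over $\lfloor T/3\rfloor$ blocks proves the lemma. ∎

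### Proof of Lemma 3.3

Take $r_1\le\min(1,\delta/2)$ so small that, for $|x|\le2$, the point $\theta_x=\theta^*+x\Delta$ lies in $\Theta$ and (17) applies to its variances.

**Step I: positive transfer matrices.** Let $\mathbf P=(p_{ij})$ and let $\mathbf J$ be the matrix of ones. Define

$$\mathbf R=(1-Kp_0/4)\,\mathrm{Id}_K+\frac{p_0}4\mathbf J,\qquad\bar{\mathbf P}=\frac{\mathbf P-p_0\mathbf J/4}{1-Kp_0/4}.$$

Both are stochastic matrices with entries at least $p_0/4$, and $\mathbf P=\bar{\mathbf P}\mathbf R$. With $\mathbf D_t=\operatorname{diag}(\varphi_{t,j})$,

$$e^{\ell}=e_1^\top(\mathbf P\mathbf D_1\bar{\mathbf P})(\mathbf R\mathbf D_2\bar{\mathbf P})\cdots(\mathbf R\mathbf D_T\bar{\mathbf P})\mathbf 1 .$$

Let $n_t(x)$ be the entrywise logarithm of the $t$th factor at $\theta_x$. Then $\ell(\theta_x)=\Phi(n(x))$ in the notation of Lemma E.1. Each entry of a factor is a combination of the $\varphi_{t,j}$, whose coefficients are polynomials in $p$ with values in $[p_0^2/16,1]$. Thus $n_t(x)$ has bounded oscillation.

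Write $\bar\varphi_{t,x}=K^{-1}\sum_j\varphi_{t,j}(\theta_x)$, and put

$$\xi_{t,j}(x)=\|\Delta\|+\max_{1\le i\le3}|\partial_x^i\log\varphi_{t,j}(\theta_x)|^{1/i},\qquad\zeta_t(x)=\sum_j\frac{\varphi_{t,j}(\theta_x)}{K\bar\varphi_{t,x}}\,\xi_{t,j}(x)^3 .$$

Differentiating the logarithm of a sum and using Hölder's inequality gives $|\partial_x^in_t|\le C\zeta_t^{i/3}$ for $1\le i\le3$. Let

$$\bar\zeta_t=\int_{-2}^2\zeta_t(x)\,dx,\qquad\kappa_t=\max_{x\in\{-h,1,1+h\}}\Big|\log\frac{\bar\varphi_{t,x}}{\bar\varphi_{t,0}}\Big|,\qquad\chi_t=\min(1,\bar\zeta_t)(1+\kappa_t).$$

At times with $\bar\zeta_t>1$, replace $n_t(x)$ by $n_t(0)$. By Lemma E.1(a), each replacement changes $\Phi$ by at most $C+\kappa_t$ at the three relevant points. By Lemma E.1 and the chain rule, the third derivative of the modified function is bounded by $C\sum_{t:\bar\zeta_t\le1}\zeta_t(x)$. Taylor's formula with integral remainder now gives

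$$T|\mathcal D_hf_\Delta|\le C\sum_t\chi_t .\tag{6}$$

**Step II: conditional moments.** Let $E_t$ denote $P_0$-expectation given $Y_0^{t-1}$, and let $R_t^2=\|\Delta\|^2+\sum_j\|\Delta_jX_t\|_2^2$. The conditional density of $Y_t$ is at most $K\bar\varphi_{t,0}$. By (17) and the joint convexity of $(a,b)\mapsto a^2/b$,

$$\int\bar\varphi_{t,0}^2/\bar\varphi_{t,x}\le e^{CR_t^2}.$$

Consequently $E_te^{\kappa_t}\le Ce^{CR_t^2}$.

Next write $a=\Delta_{v,j}$ and $b=\Delta_jX_t$, so that $\sqrt d\,|a|\le R_t$ and $\|b\|_2\le R_t$. Let $z$ and $v$ be the residual and the variance of regime $j$ at $\theta_x$. Then

$$\partial_x\log\varphi_{t,j}=\frac a{2v}\Big(\frac{\|z\|_2^2}v-d\Big)+\frac{z^\top b}v .$$

The second derivative is bounded by $C\{a^2(d+\|z\|_2^2)+|a\,z^\top b|+\|b\|_2^2\}$, and the third by $C|a|$ times the same expression. Under $\varphi_{t,j}(\theta_x)$ we have $z\sim N(0,v\,\mathrm{Id}_d)$, so $\int\xi_{t,j}^{12}\varphi_{t,j}(\theta_x)\le CR_t^{12}$. Jensen's inequality gives $\int\zeta_t(x)^4\bar\varphi_{t,x}\le CR_t^{12}$. By Cauchy–Schwarz, $E_t\bar\zeta_t^2\le CR_t^6$ whenever $R_t\le1$.

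Convexity gives $e^{\chi_t/2}\le1+\min(1,\bar\zeta_t)e^{(1+\kappa_t)/2}$. Hence $E_te^{\chi_t/2}$ is at most $1+CR_t^3$ if $R_t\le1$, and at most $e^{CR_t^2}$ otherwise. In both cases,

$$E_te^{\chi_t/2}\le e^{C\psi(R_t)},\qquad\psi(R)=R^3/(1+R).$$

**Step III: summing over time.** For $0<a\le1/2$, Jensen's inequality and iterated conditioning show that $\exp\sum_t\{a\chi_t-2aC\psi(R_t)\}$ has mean at most one. By Cauchy–Schwarz,

$$E_0\,e^{a\sum_t\chi_t/2}\le\big\{E_0\,e^{2aC\sum_t\psi(R_t)}\big\}^{1/2}.$$

The function $\psi$ is convex and increasing, and $R_t$ is convex in $X_t$. By Lemma E.2, we may replace the $X_t$ on the right by independent $N(0,C\,\mathrm{Id}_d)$ vectors. The variables $R_t/\|\Delta\|$ are then independent and uniformly sub-Gaussian. For a small constant $a$, each factor is at most

$$1+2aC\,E\big(R_t^3e^{2aCR_t^2}\big)\le1+C\|\Delta\|^3 .$$

Together with (6), this proves the lemma. ∎

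## C Proof of Proposition 3.4

The definition of $\Lambda$ implies $\log(eKd^2)\le k\Lambda$. Since $T\ge k\Lambda$, it also implies

$$\log(Kd^2)\le\Lambda+\log k\le2\sqrt k\,\Lambda\le2T\lambda_0 .$$

We choose $h,r\in(0,1]$ in Step V. Until then, constants do not depend on them. Put

$$\Gamma_r(\Delta)=r\|\Delta\|^2+\gamma(\Delta)/r,\qquad N(\Delta)=\frac1T\sum_{t,j}\|\Delta_jX_t\|_2^2 .$$

**Step I: bounds on the data.** Let $M_t=d+\|X_t\|_2^2+\|Y_t\|_2^2$. For a coordinate $a=(j,i,l)$ of $\beta$, let

$$W_{t,a}=(Y_t-A_j^*X_t)_i\,X_{t,l},\qquad V_{t,a}=(Y_t-A_j^*X_t)_i^2+X_{t,l}^2\ \ge|W_{t,a}| .$$

With probability at least $1-Cu_T$,

$$\frac1T\sum_tM_t\le Cd,\qquad\frac1T\sum_tM_t^2\le Cd^2e^{k\Lambda},\qquad\max_a\frac1T\sum_t\min(\lambda_0V_{t,a}^2,V_{t,a})\le C\lambda_0 .\tag{7}$$

The first bound follows from Lemma E.2 and a Chernoff bound, and the second from Markov's inequality.

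For the third, $\psi_0(V)=\lambda_0V^2/(1+\lambda_0V)$ is convex, increasing, and within a factor two of the minimum. If $V$ is a constant multiple of a $\chi_2^2$ variable and $c$ is small, then

$$Ee^{c\psi_0(V)}\le1+c\lambda_0E(V^2e^{cV})\le1+C\lambda_0 .$$

By Lemma E.2, the third bound fails for a given $a$ with probability at most $e^{-3T\lambda_0}$. A union bound over $a$ completes the proof of (7). Since $V\le1+\min(V^2,V/\lambda_0)$, we also get $\max_lT^{-1}\sum_tX_{t,l}^2\le C$.

**Step II: a grid.** Let $\omega=e^{-k\Lambda}/(d\sqrt T)$. Let $\mathbb G$ consist of the $\Delta$ with $\|\Delta\|\le r_1$ whose $\beta$-coordinates lie in $\lambda_0\mathbb Z$ and whose other coordinates lie in $\omega\mathbb Z$. Summing geometric series,

$$\sum_{\Delta\in\mathbb G}e^{-T\lambda_0\|\Delta_\beta\|_1-\sqrt T\|(\Delta_p,\Delta_v)\|_1}\le(1+4e^{-\Lambda})^{Kd^2}(3de^{k\Lambda})^{K^2+K}\le e^{Ck\Lambda}.$$

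Suppose a statistic $B(\Delta)$ satisfies $E_0e^{TB(\Delta)}\le1$ on $\mathbb G$. By Markov's inequality, with probability at least $1-e^{-k\Lambda}$,

$$B(\Delta)\le C\{\gamma(\Delta)+\|\Delta\|/\sqrt T\}\le C\Gamma_r(\Delta)\quad\text{for all }\Delta\in\mathbb G,\ r\in(0,1].$$

We apply this to four exponential bounds. The first is $E_0e^{cTN(\Delta)}\le e^{CT\|\Delta\|^2}$, from Lemma E.2. The others are Lemma 3.2, the identity $E_0e^{-Tf_\Delta(-h)}=1$, and Lemma 3.3. In Lemma 3.2 the distance equals $\|\Delta\|$, because $r_1\le\delta/2$. On $\mathbb G$ we obtain, for a constant $c_1$,

$$N(\Delta)\le C\Gamma_1(\Delta),\tag{8}$$

$$f_\Delta(1)\ge c_1\|\Delta\|^2-C\Gamma_r,\qquad f_\Delta(-h)\ge-C\Gamma_r,\qquad|\mathcal D_hf_\Delta|\le C\|\Delta\|^3+C\Gamma_r .\tag{9}$$

The rest of the proof holds for any data satisfying (7)–(9).

**Step III: rounding.** Fix $\Delta$ with $\Gamma_1(\Delta)\le r^2$. Let $b_a$ be the fractional part of $|\Delta_a|/\lambda_0$. Partition the coordinates of $\beta$ into at most $2\sum_ab_a+1$ groups, each with $\sum b_a\le1$. This is achieved by merging any two groups of mass at most $1/2$.

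Independently in each group, select at most one coordinate, choosing $a$ with probability $b_a$. Round selected coordinates away from zero, and all others towards zero, to multiples of $\lambda_0$. Independently, round $\Delta_v$ and the first $K-1$ entries of each row of $\Delta_p$ without bias to adjacent multiples of $\omega$. The last entry of each row is determined by the zero row sum.

Call the result $\tilde\Delta$, put $H=\tilde\Delta-\Delta$, and let $\tilde E$ average over the rounding. The covariance of the selection indicators is at most $\operatorname{diag}(b_a)$. Hence

$$\tilde EH=0,\qquad\tilde E\,H_\beta H_\beta^\top\preceq\lambda_0\operatorname{diag}(|\Delta_a|),\qquad\tilde E|H_a|\le2|\Delta_a|,\qquad\tilde E\gamma(\tilde\Delta)=\gamma(\Delta).\tag{10}$$

For every outcome, $\|H_\beta\|_2^2\le\lambda_0^2(3\sum b_a+1)$, so $\|H\|^2\le C\gamma(\Delta)$. Thus $\|\tilde\Delta\|\le Cr$, and $\tilde\Delta\in\mathbb G$ for small $r$.

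Since $N$ is convex, averaging (8) shows that (8) also holds at $\Delta$. Moreover, (10) and Step I give $\tilde EN(H)\le C\gamma(\Delta)$.

**Step IV: the rounding error.** We claim that

$$|\tilde Ef_{\tilde\Delta}(x)-f_\Delta(x)|\le C\Gamma_r(\Delta)\qquad(|x|\le2).\tag{11}$$

We use Lemma E.1 with $n_t(i,j)=\log p_{ij}+\log\varphi_{t,j}$. The first two derivatives of $n_t$ in $(p,v)$ are bounded by $CM_t$. So the Hessian of $L$ in $(p,v)$ is bounded by $CT^{-1}\sum M_t^2$. By unbiasedness and (7), rounding $(p,v)$ contributes at most $C\omega^2d^2e^{k\Lambda}\le C/T$ to (11).

Rounding $\beta$ adds to $n_t(i,j)$ the quantity

$$\frac1{v_j}\Big\{x\sum_{a\text{ in regime }j}W_{t,a}H_a-x^2(\Delta_jX_t)^\top H_jX_t-\frac{x^2}2\|H_jX_t\|_2^2\Big\}.$$

Let $u_t'$ be the part coming from terms of the first sum with $|W_{t,a}|\le1/\lambda_0$, and let $u_t''$ be the rest. The increment $u'_t$ depends only on $j$ and has mean zero. By Lemma E.1,

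$$|\tilde E\Phi(n+u'+u'')-\Phi(n)|\le C\sum_t\tilde E|u_t'|^2+\sum_t\tilde E|u_t''| .$$

By (10), the right side divided by $T$ is at most

$$C\sum_a|\Delta_a|\,\frac1T\sum_t\min(\lambda_0W_{t,a}^2,|W_{t,a}|)+CrN(\Delta)+\frac Cr\tilde EN(H).$$

This is at most $C\Gamma_r(\Delta)$ by (7) and Step III, which proves (11).

We have $\tilde E\|\tilde\Delta\|^2\ge\|\Delta\|^2$ and $\tilde E\{\|\tilde\Delta\|^3+\Gamma_r(\tilde\Delta)\}\le C\Gamma_r(\Delta)$. Averaging (9) therefore gives, for $f=f_\Delta$,

$$f(1)\ge c_1\|\Delta\|^2-C\Gamma_r,\qquad f(-h)\ge-C\Gamma_r,\qquad|\mathcal D_hf|\le C\Gamma_r .\tag{12}$$

**Step V: from values to derivatives.** Let $\theta_x=\theta^*+x\Delta$. By the derivative bounds in Step II of the proof of Lemma 3.3, the second derivative of $y\mapsto U(\theta_y\mid\theta_x)$ is at most

$$C\Big\{\|\Delta_p\|_2^2+\|\Delta_v\|_2^2\,\frac1T\sum_tM_t+N(\Delta)\Big\}\le C\Gamma_1 .$$

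With (1), this gives a constant $C_4$ such that, for $|x|,|y|\le2$,

$$f(y)-f(x)\le U(\theta_y\mid\theta_x)\le(y-x)f'(x)+C_4(y-x)^2\Gamma_1 .\tag{13}$$

Taking $x=1$ and $y=1-\alpha$ proves (3). Taking $x=1$ and $y=1+h$, and using (12),

$$hf'(1)\ge2hf(1)+f(-h)+\mathcal D_hf-C_4h^2\Gamma_1\ge(2hc_1-C_4h^2-Cr)\|\Delta\|^2-C\gamma(\Delta)/r .$$

Choose $h=\min\{1,c_1/(2C_4)\}$, and then choose $r=r_2$ so small that $Cr\le hc_1/2$. This and (12) give the lower bounds in (2).

Finally, (13) at $x=0$ gives $hf(1)+f(-h)\le2hC_4\Gamma_1$. Combined with (12), this gives the upper bound in (2). ∎

## D Proof of Theorem 3.5, Proposition 3.6 and Theorem 3.7

### Proof of Theorem 3.5

We work on the event constructed in Appendix C.

**Step I: a potential function.** For a vector of variances $v'$, define

$$\Pi_{v'}(\beta)=\sum_j\frac\lambda{2v'_j}(\|A_j\|_1-\|A_j^*\|_1),\qquad\Pi=\Pi_{v^*}.$$

Splitting the coordinates into $S$ and its complement gives

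$$c\lambda\|\Delta_\beta\|_1-C\lambda\sqrt k\,\|\Delta\|\le\Pi(\beta)\le C\lambda\|\Delta_\beta\|_1 .$$

Take $C_0$ large and combine this with (2). There are constants $c_5,C_5$ such that $F(\theta)=L(\theta)+\Pi(\beta)+C_5k\lambda^2$ satisfies

$$c_5\mathcal E(\theta)\le F(\theta)\le C_5\mathcal E(\theta)+2C_5k\lambda^2,\qquad f'_\Delta(1)+\Pi(\beta)\ge c_5\mathcal E(\theta)-C_5k\lambda^2 .\tag{14}$$

These bounds hold on $\mathcal N=\{\mathcal E\le r^2\}$ for any $r\le r_2/2$. We choose $r$ below, and the constants do not depend on it.

Let $\tilde U$ be $U$ with the weights $m$ in place of $w$. For $\theta,\theta'\in\mathcal N$,

$$|\tilde U(\theta'\mid\theta)-U(\theta'\mid\theta)|\le1/T,\qquad|\Pi_{v'}(\beta)-\Pi(\beta)|\le Cr\,\mathcal E(\theta).\tag{15}$$

The first bound uses Lemma 3.1, the inequality $|\log\varphi_{t,j}|\le CM_t$, (7) and the choice of $s$. The second uses $|v'_j-v_j^*|\le r$.

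**Step II: the update stays in $\mathcal N$.** Suppose $\mathcal E(\theta)<r^2$ and $F(\theta)\le c_5r^2/2$, and let $\theta^+$ be the next iterate. Join $\theta$ to $\theta^+$ by first moving $(\beta,p)$ linearly and then moving $v$ linearly.

Along this path,

$$\tilde U(\theta'\mid\theta)+\Pi_v(\beta')\le\Pi_v(\beta).$$

On the first segment this holds because the left side is convex and is minimized at $(\beta^+,p^+)$. On the second it holds because $a\log v+b/v$ decreases as $v$ moves towards $b/a$.

If the path leaves $\{\mathcal E<r^2\}$, let $\theta'$ be its first point with $\mathcal E(\theta')=r^2$. By (1), (14) and (15),

$$c_5r^2\le F(\theta')\le F(\theta)+1/T+Cr^3 .$$

Since $1/T\le k\lambda^2$, this is impossible when $r$, and then $k\lambda^2$, are small enough. Hence $\mathcal E(\theta^+)<r^2$. In particular, the new variances are positive.

**Step III: descent.** The lasso update minimizes $\tilde U((\cdot,p',v')\mid\theta)+\Pi_{v'}(\cdot)$ for every $(p',v')$, because $v_j'$ only rescales the objective of regime $j$. Given $\beta^+$, the pair $(p^+,v^+)$ minimizes $\tilde U$. Thus, for every $\theta'\in\mathcal N$,

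$$\tilde U(\theta^+\mid\theta)+\Pi_{v'}(\beta^+)\le\tilde U(\theta'\mid\theta)+\Pi_{v'}(\beta').$$

Take $\theta'=\theta-\alpha\Delta$ with $\Delta=\theta-\theta^*$. Convexity gives $\Pi(\beta')\le(1-\alpha)\Pi(\beta)$. By (1), (3) and (15),

$$F(\theta^+)\le F(\theta)-\alpha\{f_\Delta'(1)+\Pi(\beta)\}+C\alpha^2\mathcal E(\theta)+Cr\{\mathcal E(\theta)+\mathcal E(\theta^+)\}+Ck\lambda^2 .$$

Choose the constant $\alpha\le1$ so that $C\alpha\le c_5/2$. Then (14) gives

$$(1-Cr)F(\theta^+)\le\Big(1-\frac{\alpha c_5}{2C_5}+Cr\Big)F(\theta)+Ck\lambda^2 .$$

For a small enough constant $r$, there is therefore a constant $\tau<1$ with

$$F(\theta^+)\le\tau F(\theta)+Ck\lambda^2 .\tag{16}$$

**Step IV: induction.** Choose $r_0<r$ and the bound on $k\lambda^2$ so small that $F(\theta^{(0)})+Ck\lambda^2/(1-\tau)\le c_5r^2/2$. By Step II and (16), every iterate lies in $\{\mathcal E<r^2\}$ and satisfies

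$$F(\theta^{(q)})\le\tau^qF(\theta^{(0)})+Ck\lambda^2/(1-\tau).$$

The theorem follows from (14). ∎

### Proof of Proposition 3.6

Take uniform transition probabilities and equally spaced variances, so that Assumption 3 holds for every $\beta$. Let $\Lambda=\log(eKd^2/k)$.

The Varshamov–Gilbert bound and its sparse version (Massart, 2007, Lemmas 4.7 and 4.10) give a set $\Omega\subset\{0,1\}^{d\times d}$ with $\log|\Omega|\ge ck\Lambda$. Its elements have at most $k$ nonzero entries, and their pairwise Hamming distances are at least $ck$. Let $A_1$ range over $a\sqrt{\Lambda/T}\,\Omega$, and let the other matrices be zero. Assumption 1 holds for $a\le\tilde c$.

Condition on the regime path, and use the chain rule for $t\ge1$ and convexity for $t=0$. The Kullback–Leibler divergence from the model with $\beta=0$ is then at most

$$\sum_{t=0}^T\frac{E\|A_1Y_{t-1}\|_2^2}{2\underline v}\le Ca^2k\Lambda .$$

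The matrix $\sum_jA_j$ is invariant under relabeling, so the squared distances between these parameters are at least $ca^2k\Lambda/T$. For a small constant $a$, Fano's inequality gives the claim. If $|\Omega|$ is bounded, Le Cam's two-point bound applies instead. ∎

### Proof of Theorem 3.7

Let $i_0$ be a row that vanishes in every $A_j^*$. Put $\mu_t=A^*_{Z_t}X_t$ and $\mathcal G_t=\sigma(Y_0^t,Z_0^t)$.

**Step I: moments.** If $y\sim N(\mu,v)$, then $Ev^{n/2}\mathrm{He}_n(y/\sqrt v)=\mu^n$. Given $\mathcal G_{t-1}$ and $Z_t$, the coordinates of $Y_t$ are independent, and $Y_{t,i_0}^{2l}/(2l-1)!!$ has mean $(v^*_{Z_t})^l$. So the $t$th summand $\hat G_t$ of $\hat G$ has conditional mean $\mathbf m\mathbf m^\top(X_t,\mu_t)$. Define

$$G=\frac1{T-1}\sum_{t=2}^TE\{\mathbf m\mathbf m^\top(X_t,\mu_t)\mid\mathcal G_{t-2}\}.$$

Over even times, and over odd times, the terms $\hat G_t-E(\hat G_t\mid\mathcal G_{t-2})$ are martingale differences. Their entries have $L_n$-norm at most $Cn^K$, by Lemma E.2.

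Martingale differences satisfy $\|\sum D_t\|_n^2\le(n-1)\sum\|D_t\|_n^2$ for $n\ge2$ (Rio, 2009). Take $n=C\log(dT)$, and apply Markov's inequality and a union bound. For large $C_1$, we get $\|\hat G-G\|_\infty\le\rho$ with probability at least $1-1/(dT)$.

On this event, every $g\in\mathcal Q$ has $g^\top Gg\le2\rho$. Given $\mathcal G_{t-2}$ and $Z_{t-1}$, the vector $X_t$ is spherical Gaussian with variance at least $\underline v$. Also $Z_t$ is conditionally independent of $X_t$, and takes each value with probability at least $p_0$.

For a homogeneous polynomial of degree $K$ in such a Gaussian vector, consider the top-degree term of its Hermite expansion. It shows that the second moment is at least $\underline v^K$ times the sum of the squared coefficients. Hence, for all $j$ and $g\in\mathcal Q$, the coefficients of $x\mapsto g(x,A_j^*x)$ are at most $C\sqrt\rho$.

**Step II: the test.** The test has two properties.

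(i) *If $\|M-(A_j^*)_{IJ}\|_\infty\le\sqrt\rho$ for some $j$, then $M$ is accepted.* Since $\|g\|_1\le1$, the coefficients being tested are $C$-Lipschitz in $M$. The claim follows from Step I when $C_2$ is large.

(ii) *If $M$ is accepted, then $\min_j\|M-(A_j^*)_{IJ}\|_\infty\le\eta$.* For each $j$, let $i_j\in I$ be a row containing a largest entry of $M-(A_j^*)_{IJ}$ in absolute value. Consider

$$g(x,y)=(1+\sqrt k)^{-K}\prod_j\{y_{i_j}-(A_j^*x)_{i_j}\}.$$

Each row of $A_j^*$ has $L_1$-norm at most $\sqrt k$, so $\|g\|_1\le1$. Also $g(X_t,\mu_t)=0$, so $Gg=0$ and $g\in\mathcal Q$.

By compactness, a product of $K$ linear forms in at most $K$ variables has a coefficient of size at least $c$ times the product of their largest coefficients. Acceptance therefore gives

$$c(1+\sqrt k)^{-K}\prod_j\|M-(A_j^*)_{IJ}\|_\infty\le C_2\sqrt\rho .$$

This proves (ii) when $C_3$ is large.

**Step III: a good candidate.** Fix $j$. Choose $I_0\times J_0$ so that, for each $j'\ne j$, it contains a position attaining $\|A_j^*-A_{j'}^*\|_\infty$. Let $M_0$ be within $\sqrt\rho\le\eta$ of $A_j^*$ on this set. By (i), every required extension of $M_0$ exists.

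By (ii), any accepted extension is within $\eta$ of some $A_{j'}^*$ on its rows and columns. The choice of $I_0\times J_0$ then forces $\|A_j^*-A_{j'}^*\|_\infty\le2\eta$. So every copied entry is within $3\eta$ of the corresponding entry of $A_j^*$. After thresholding, the candidate is supported within the support of $A_j^*$, and its entrywise error is at most $6\eta$.

The final list thus contains a parameter $\theta^\circ$, with coefficients supported in $S$, such that

$$\|\theta^\circ-\theta^*\|^2\le36k\eta^2+C/T\le C(k^{4K}\rho^2)^{1/(2K)}.$$

The sample size condition makes this smaller than any prescribed constant.

**Step IV: selection.** Every listed parameter belongs to a deterministic subset of $\Theta$ with at most $(dT)^{Ck}$ elements. By Lemma 3.2 and a union bound, with probability at least $1-C/(dT)$, each of them satisfies

$$L(\theta)\ge c\min\{1,\operatorname{dist}(\theta,\theta^*)^2\}-Ck\log(dT)/T .$$

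By (2), we also have

$$L(\theta^{(0)})\le L(\theta^\circ)\le C(\|\theta^\circ-\theta^*\|^2+k\lambda_0^2).$$

Hence $\operatorname{dist}(\theta^{(0)},\theta^*)$ can be made smaller than any prescribed constant.

Relabel $\theta^*$ to attain this distance. The vector $\beta^{(0)}-\beta^*$ has at most $2k$ nonzero entries, so $\mathcal E(\theta^{(0)})\le r_0^2$. All $K!$ relabelings of $\theta^*$ give the same law of the data. Applying Theorem 3.5 to each of them, with a union bound, completes the proof. ∎

## E Useful lemmas

For real functions $n_1,\dots,n_T$ on $\{1,\dots,K\}^2$, write $|n_t|$ for the supremum norm. With $z_0=1$, define

$$\Phi(n)=\log\sum_{z_1,\dots,z_T}\exp\sum_tn_t(z_{t-1},z_t).$$

**Lemma E.1.** (a) For all $n$ and $u$, $|\Phi(n+u)-\Phi(n)|\le\sum_t|u_t|$.

(b) Suppose each $n_t(a,b)$ is the sum of a function of $b$ and a function $n_t^\circ(a,b)$ of oscillation at most $M$. Then, with $C$ depending only on $M$,

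$$|D^2\Phi[u,u]|\le C\sum_t|u_t|^2,\qquad|D^3\Phi[u,u,u]|\le C\sum_t|u_t|^3,$$

$$|D^2\Phi[u,u']|\le C\sum_t\big(|u_t|^3+|u_t'|^{3/2}\big).$$

*Proof.* Part (a) is immediate. For (b), the normalized summands define a Markov chain with transitions proportional to $e^{n_t^\circ(a,b)}h_t(b)$, for some $h_t\ge0$. Each row dominates $e^{-M}h_t/\sum_bh_t(b)$. The chain therefore forgets its state at rate $\phi=1-e^{-M}$ in total variation. The same argument applies when the last state is fixed, and when the path is read backwards.

The derivatives of $\Phi$ are cumulants of additive functionals of this chain. The covariance of the terms at times $t$ and $t'$ is at most $C\phi^{|t-t'|}|u_t||u'_{t'}|$. For $t_1\le t_2\le t_3$, write the third cumulant as a covariance across the larger gap. It is at most $C\phi^{(t_3-t_1)/2}|u_{t_1}||u_{t_2}||u_{t_3}|$. Summing and applying Young's inequality gives the three bounds. ∎

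**Lemma E.2.** Let $\xi$ be the image of $Y_0^T$ under a fixed linear map of norm at most 3, and let $g\ge0$ be convex. Under $P$ or $P_0$, we have $Eg(\xi)\le Eg(C\zeta)$, where $\zeta$ is a standard Gaussian vector of the same dimension as $\xi$.

*Proof.* Condition on all regimes, including those that generate $Y_0$. The process is then obtained from the scaled noise by applying $\sum_{l\ge0}\mathcal A^l$, where $\mathcal A$ is a block shift of norm at most $\tilde c$. So $\xi$ is centered Gaussian with covariance at most $9\bar v(1-\tilde c)^{-2}\mathrm{Id}$. Add an independent Gaussian vector to reach this covariance, and apply Jensen's inequality. ∎

For $a=(\mu,\sqrt d\,v)$ with $v\in[\underline v/2,2\bar v]$, let $\varphi_a$ be the $N(\mu,v\,\mathrm{Id}_d)$ density. If $\sqrt d\,|v-v'|\le c$, direct integration gives

$$\int\frac{\varphi_a^2}{\varphi_{a'}}=\Big\{1+\frac{(v-v')^2}{v(2v'-v)}\Big\}^{d/2}\exp\Big(\frac{\|\mu-\mu'\|_2^2}{2v'-v}\Big)\le e^{C\|a-a'\|_2^2}.\tag{17}$$

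It follows that $\|\varphi_a-\varphi_{a'}\|_1\le C\|a-a'\|_2$ for all $a,a'$.

**Lemma E.3.** Let $\pi,\pi^*$ be probability vectors with $\pi_j^*\ge p_0$. Suppose $\|a_j^*-a_l^*\|_2\ge b>0$ for $j\ne l$. There is $c_b>0$, independent of $d$, such that:

(a) for all $a_1,\dots,a_K$,

$$\Big\|\sum_j\pi_j\varphi_{a_j}-\sum_j\pi_j^*\varphi_{a_j^*}\Big\|_1\ge c_b\min\Big\{1,\ \min_\varsigma\sum_j\big(|\pi_{\varsigma(j)}-\pi_j^*|+\|a_{\varsigma(j)}-a_j^*\|_2\big)\Big\};$$

(b) for all $x\in\mathbb R^K$, $\|\sum_jx_j\varphi_{a_j^*}\|_1\ge c_b\|x\|_1$.

*Proof.* Suppose (a) fails. Take a sequence of counterexamples, relabeled so that the identity attains the inner minimum $D$. With $\nu_j=\pi_j\varphi_{a_j}-\pi_j^*\varphi_{a_j^*}$, we have $\|\sum_j\nu_j\|_1=o\{\min(1,D)\}$. Passing to subsequences, we may assume that $d$ is constant or diverges, that every bounded quantity below converges, and that all distances converge in $[0,\infty]$.

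**Step I: reduction to fixed dimension.** Fix an index $i$. Translate so that $\mu_i^*=0$, and rotate so that all means lie in the first $m=\min(d,2K)$ coordinates. Regard $z=a-a_i^*$ as a vector in $\mathbb R^{m+1}$. Call a component *near* if its $z$ stays bounded, and *far* otherwise.

If $d$ is constant, let $\Psi(y)=y$. If $d\to\infty$, let

$$\Psi(y)=\Big(y_1,\dots,y_m,\ d^{-1/2}\sum_{l>m}(y_l^2-v_i^*)\Big).$$

The statistic $\Psi$ has bounded variance under every component. Its laws under near components are tight, and its laws under far components escape to infinity.

The characteristic function of $\Psi$ under $\varphi_a$ converges to a limit of the form $\chi(\omega)e^{z^\top Q(\omega)}$, where $\chi$ does not vanish. The convergence is locally uniform in $z$, and it also holds for the $z$-gradient. For constant $d$, the form is immediate, with

$$Q(\omega)=\big(\mathrm i\omega,\,-\|\omega\|_2^2/(2\sqrt d)\big).$$

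For $d\to\infty$, we have $Q(\omega)=\mathrm i\omega$ on $\mathbb R^{m+1}$. Indeed, the last coordinate has log-characteristic function

$$-\frac{d-m}2\log\Big(1-\frac{2\mathrm itv}{\sqrt d}\Big)-\frac{\mathrm it(d-m)v_i^*}{\sqrt d}\ \longrightarrow\ \mathrm itz_{m+1}-t^2(\lim v_i^*)^2 .$$

In both cases, $1$ and the coordinates of $Q$ are linearly independent polynomials. We use the classical fact that exponentials of distinct polynomials vanishing at the origin are linearly independent over the polynomials. It follows by restricting to a generic line, dividing by one exponential, differentiating repeatedly, and using induction.

**Step II: $D\to0$.** Keep only the near components of $\sum_j\nu_j$, and take the image under $\Psi$. This signed measure tends to zero in variation on every ball, and hence everywhere by tightness. Its Fourier transform therefore tends to zero.

By linear independence, the components with $\|a_j-a_i^*\|_2\to0$ have total limiting weight $\lim\pi_i^*\ge p_0$. These sets of components are disjoint for different $i$, and there are only $K$ components. So each set is a singleton with the correct limiting weight, and $D\to0$.

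**Step III: first-order terms.** By (17) and Cauchy–Schwarz, for every measurable set $B$,

$$D^{-1}\int_B|\nu_j|\le C\Big(\int_B\varphi_{a_j^*}\Big)^{1/2}.$$

Thus the images of $\nu_j/D$ are bounded and tight for near $j$, and vanish on balls for far $j$. Repeating the argument of Step II gives

$$\sum_{j\text{ near}}\{x_j+u_j^\top Q(\omega)\}\,e^{z_j^\top Q(\omega)}=0 .$$

Here $z_j=\lim(a_j^*-a_i^*)$, $x_j=\lim(\pi_j-\pi_j^*)/D$ and $u_j=\lim\pi_j^*(a_j-a_j^*)/D$. The $z_j$ are distinct, so $x_i=0$ and $u_i=0$. This holds for every $i$, which contradicts the definition of $D$ and proves (a).

For (b), let $g=\sum_jx_j\varphi_{a_j^*}$, so that $|\sum_jx_j|\le\|g\|_1$. The vector $x'=x-(\sum_jx_j)\pi^*$ sums to zero and satisfies $\|\sum_jx_j'\varphi_{a_j^*}\|_1\le2\|g\|_1$. Apply (a) with $a_j=a_j^*$ and $\pi=\pi^*+tx'$ for small $t>0$. This gives $\|x'\|_1\le2\|g\|_1/c_b$, and (b) follows after decreasing $c_b$. ∎
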